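# Learning Relational Theories within Any Root of the Closure Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closure-based Winnow learns relational theories with few mistakes, at a cost polynomial in the size of a closure lattice. We study how far this lattice can be pruned. Let $\ell$ be a known bound on the size of the lattice generated by the examples that can occur. We assume that the examples are drawn independently, or that they arrive in any order from an unlabeled pool known in advance. For every fixed $\kappa$, time $\ell^{1/\kappa}$ times a polynomial suffices to learn with polynomially many mistakes, plus, in the second model, an arbitrarily small fraction of the pool. When this fraction, the number of rules and the number of maximal features per example are fixed, any root of $\ell$ also suffices to compete with the best theory on an arbitrarily labeled pool, with an additive term $O(\log \ell)$. That result rests on an entropy inequality for intersections of independent random sets. Finally, for statistical query learners, the exponent in the noise-free trade-off is optimal up to replacing $\kappa$ by $\kappa+O(1)$.

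## 1 Introduction

Multiplicative update algorithms make it statistically cheap to learn with an enormous number of features. Winnow [17] learns a disjunction of $r$ relational rules over $n$ atoms with $O(rn)$ mistakes, although there are $2^n$ candidate rules. The difficulty is computational, since simulating Winnow on all conjunctions is #P-hard [14].

Koriche [16] showed that the simulation only needs the *closure lattice*, which consists of the intersections of the features found in the examples. This replaces $2^n$ by a quantity that adapts to the data. The lattice can still be very large, and he proposed to look for techniques for pruning it. This leads to the question studied here: how much of the lattice does a learner need?

Let $\ell$ bound the size of the lattice generated by all the examples that can occur, and let $b$ bound the number of maximal features of an example. Our answer is a product law. Up to polynomial factors in the time and in the number of mistakes,

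$$\log(\text{time})\cdot\log(\text{mistakes})\;\approx\;\log \ell\cdot\log (rb).$$

More precisely, we prove the following results. None of them assumes anything about the shape of the lattice.

- *Any root suffices.* For independent examples, time proportional to $\ell^{1/\kappa}$ multiplies Winnow's mistake bound by about $(rb)^\kappa$ (Theorem 2). A similar bound holds when an unlabeled pool is known in advance, the order is adversarial, and a small fraction of the pool may be misclassified (Theorem 1).
- *Noise can be tolerated.* Fix $r$, $b$, $\varepsilon$ and $\delta$. On an arbitrarily labeled pool of $m$ examples, time $\ell^{\delta}\operatorname{poly}(m,n)$ suffices to make only $\varepsilon m+O(\log\ell)$ more mistakes, in expectation, than the best theory (Theorem 3).
- *The exponent is essentially optimal.* For statistical query learners whose queries have the precision of $(rb)^\kappa$ examples, the best exponent of $\ell$ lies between $1/(\kappa+1)$ and $1/(\kappa-1)$ (Theorem 4). An exponent $o(1/\kappa)$ for unrestricted learners would give a faster algorithm for juntas than any known (Proposition 6).

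Two restrictions should be kept in mind. We do not cover the model of [16] in full, where the order is adversarial and nothing is known in advance. Also, $\ell$ bounds the lattice that the algorithm of [16] builds from its own mistakes, but on a particular run that lattice may be much smaller.

**Outline.** Section 2 recalls the relational setting. Section 3 develops two ways of pruning a closure space, and the entropy inequality behind the second. Section 4 derives the mistake bounds and the lower bounds. Section 5 discusses related work and open questions.

## 2 Preliminaries

We first recall the logical notions of [16], and then specify the learning models. Logarithms and entropies are in base 2, and $\ln$ is the natural logarithm.

### 2.1 Relational Logic

A finite function-free vocabulary of predicates and variables generates a set $\mathbf A$ of $n$ atoms. A *feature*, or rule, is a subset of $\mathbf A$, read as an existentially quantified conjunction. A *theory* is a disjunction of features. Examples are finite nonempty interpretations. The *basis* $B(I)$ of an interpretation $I$ is the set of maximal features true in $I$. Thus $I$ is a model of $F$ exactly when $F\subseteq X$ for some $X\in B(I)$.

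With $k$ variables and $d$ objects, a basis has at most $d^k$ elements and can be computed in time polynomial in $n$ and $d^k$. We assume that examples come with their bases, and that these have at most $b$ elements.

A *closure space* is a family of subsets of a finite set that contains the whole set and is closed under intersection. For a collection $P$ of interpretations, $C(P)$ denotes the smallest closure space on $\mathbf A$ that contains all their bases. The *closure* of a feature is the smallest member of $C(P)$ containing it. A feature and its closure have the same models in $P$.

*Example 1.* Take one variable and $n$ unary predicates. For each predicate, put in $P$ a scene with a single object that satisfies all the other predicates. Then $b=1$ and $P$ has only $n$ examples, but $|C(P)|=2^n$.

### 2.2 Online Relational Learning

In each trial the learner receives an example, predicts its label, and is told the label. We consider two sources of examples.

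- In the *pool model* [3], the learner is given an unlabeled list $P=(I_1,\dots,I_m)$. Its members are then presented once each, in an unknown order.
- In the *independent model*, examples are drawn independently from an unknown distribution with support $P$.

The learner knows $r$, $b$ and a number $\ell$ with $\max(2,|C(P)|)\le\ell\le2^n$. Except in Theorem 3, the labels are given by a theory with at most $r$ rules.

We use two standard facts about mutual information, together with their conditional versions.

**(I1)** If $X_1,\dots,X_q$ are independent, then $\sum_i \mathrm I(W;X_i)\le \mathrm I(W;X_1,\dots,X_q)\le \mathrm H(W)$.

**(I2)** If $Y_1,\dots,Y_c$ are independent given $W$, then $\mathrm I(W;Y_1,\dots,Y_c)\le\sum_i \mathrm I(W;Y_i)$.

## 3 Pruning Closure Spaces

This section involves no labels. We first show that a few random closed features express every rule as a short disjunction. We next prove that random closures are stable in the sense of entropy. We then use this stability to express every rule as a linear combination of small weight.

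### 3.1 Random Closures

A *random $s$-closure* of a pool is obtained as follows. Choose a position $i$ uniformly, then a uniform element of $B(I_i)$. Do this $s$ times independently, and intersect the $s$ features. The next property is the Occam argument [5], applied to a sample far too small for accurate learning.

**Proposition 1.** *Let $F$ be a feature, and let $E$ be a set of $\alpha m>0$ positions that hold models of $F$. With probability at least $\frac12(\alpha/b)^s$, a random $s$-closure $G$ contains $F$, and at least $(2\ell)^{-1/s}|E|$ positions of $E$ hold models of $G$.*

*Proof.* For each $i\in E$, fix $X_i\in B(I_i)$ containing $F$. Call $G\in C(P)$ *thin* if $G\subseteq X_i$ for fewer than $(2\ell)^{-1/s}|E|$ positions $i\in E$. A thin $G$ equals $X_{i_1}\cap\dots\cap X_{i_s}$ for fewer than $|E|^s/(2\ell)$ tuples in $E^s$. There are at most $\ell$ thin features, so at least half of the tuples in $E^s$ have an intersection that is not thin. All these intersections contain $F$. Each tuple is drawn, together with its features $X_i$, with probability at least $(mb)^{-s}$. □

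For $\eta,\beta\in(0,1)$, define

$$K=\left\lceil(2\ell)^{1/s}\ln\frac1\eta\right\rceil,\qquad N=K\left\lceil 2\left(\frac b\eta\right)^{s}\ln\frac{K\ell}{\beta}\right\rceil. \tag{1}$$

A *pruned space* is a list of $N$ independent random $s$-closures.

**Proposition 2.** *With probability at least $1-\beta$, a pruned space has the following property. For every feature $F$, it has at most $K$ members, each containing $F$, whose disjunction is true in all but at most $\eta m$ of the models of $F$ in the pool.*

*Proof.* Replacing $F$ by its closure, we may assume that $F\in C(P)$. Split the list into $K$ equal batches and examine them in turn. Let $E$ be the set of positions of the models of $F$ that are not yet covered. It depends only on the earlier batches.

Suppose that $|E|>\eta m$. By Proposition 1, except with probability $\beta/(K\ell)$, the next batch has a member that contains $F$ and covers a fraction $(2\ell)^{-1/s}$ of $E$. We select that member. If all $K$ batches are needed and succeed, at most $m\exp(-K(2\ell)^{-1/s})\le\eta m$ positions remain. A union bound over the batches and over $F\in C(P)$ concludes the proof. □

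### 3.2 Stability of Random Closures

The disjunctions of Proposition 2 may cover some examples many times and others only once. This is harmless for consistent labels, but a linear learner facing noise needs an even cover. To build one, we must be able to find many different samples with the same intersection.

For $q$ independent, identically distributed sets, (I1) shows that their intersection carries at most $(\log\ell)/q$ bits about any one of them. We need more: once all the sets but one are known, few possibilities should remain for the intersection. The analogous statement is false for sums in a group, where the last term can carry all the entropy. For intersections it is true, because a set can be replaced by several sets that jointly do its work.

**Proposition 3.** *Let $X_1,\dots,X_q$ be independent, identically distributed members of a closure space of size at most $\ell$, and let $W=X_1\cap\dots\cap X_q$. For every integer $c\ge1$,*

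$$\mathrm H(W\mid X_1,\dots,X_{q-1})\le\left(\frac cq+\frac1c\right)\log\ell .$$

*Proof.* Write $X=(X_1,\dots,X_{q-1})$ and $Y_1=X_q$. By (I1) and symmetry, $\mathrm I(W;Y_1)\le(\log\ell)/q$.

We resample twice. First, given $W$, draw $Y_2,\dots,Y_c$ from the conditional law of $Y_1$ given $W$, independently of each other and of $(X,Y_1)$. Put $V=Y_1\cap\dots\cap Y_c$. Second, given $(W,V)$, draw $Z=(Z_1,\dots,Z_c)$ from the conditional law of $(Y_1,\dots,Y_c)$ given $(W,V)$, independently of everything else.

The sets $Z_i$ have intersection $V$, and $W\subseteq V\subseteq X_q$. It follows that $W=X_1\cap\dots\cap X_{q-1}\cap V$, so $W$ is a function of $(X,Z)$. Therefore

$$\mathrm H(W\mid X)=\mathrm I(W;Z\mid X)\le \mathrm I(W,X;Z)=\mathrm I(W;Z)+\mathrm I(X;Z\mid W).$$

The pair $(W,Z)$ has the law of $(W,(Y_1,\dots,Y_c))$. By (I2), the first term is at most $c\,\mathrm I(W;Y_1)\le(c/q)\log\ell$.

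Given $W$, the sequence $X\to Y_1\to V\to Z$ is a Markov chain, so the second term is at most $\mathrm I(Y_1;V\mid W)$. Given $W$, the sets $Y_i$ are independent and identically distributed, and $V$ is a symmetric function of them. By (I1), $\mathrm I(Y_1;V\mid W)\le \mathrm H(V\mid W)/c\le(\log\ell)/c$. □

### 3.3 Linear Functions of Pruned Spaces

Let $x_1,\dots,x_m$ be members of a closure space of size at most $\ell$ on a set of $n$ elements. For a set $F$, put $\mathbf 1_F(i)=1$ if $F\subseteq x_i$, and $\mathbf 1_F(i)=0$ otherwise. For a function $g$ on positions, write $\|g\|_1=\frac1m\sum_i|g(i)|$.

**Proposition 4.** *Fix $\eta,\delta\in(0,1)$. There are a constant $\Gamma$ and a randomized algorithm that, in time $\ell^{3\delta}\operatorname{poly}(m,n)$, outputs $O(\ell^\delta)$ functions from positions to $[0,\Gamma]$ with the following property. For each set $F$, some nonnegative combination $g_F$ of these functions, of total weight at most 1, satisfies $\mathbb E\|\mathbf 1_F-g_F\|_1\le6\eta$. All constants depend only on $\eta$ and $\delta$.*

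*Proof.* Set

$$c=\left\lceil\frac2{\delta\eta}\right\rceil,\quad \gamma=\frac{\delta}{c^2\log(1/\eta)},\quad t=\lceil\gamma\log\ell\rceil,\quad s=c^2t,\quad \lambda=\frac{1+1/\gamma}{\eta},\quad \Gamma=\left\lceil\frac{2^\lambda}{\eta^2}\right\rceil .$$

Note that $\eta^{-s}\le\eta^{-c^2}\ell^\delta$.

*Construction.* Draw uniform positions $i_1,\dots,i_s$. Let $U=(i_1,\dots,i_{s-t})$ and $W=x_{i_1}\cap\dots\cap x_{i_s}$. Keeping $U$ fixed, repeatedly redraw the last $t$ positions. Whenever the intersection is again $W$, record the last position. Let $\psi(i)$ be the number of occurrences of $i$ among the first $m$ records.

Output $\varphi=\min(\psi,\Gamma)$ if $m$ records are obtained within $\lceil m\ell^\delta\eta^{-t-1}\rceil$ attempts. Otherwise abort and output $\varphi=0$. With $J=\lceil\Gamma^2/\eta^2\rceil$, run this procedure $\lceil J\eta^{-s-1}\rceil$ times independently. The bounds on the time and on the number of functions follow.

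*The ideal function is unbiased.* Fix $F$, and let $E=\{i:F\subseteq x_i\}$ have size $\alpha m$. If $\alpha<\eta$, take $g_F=0$. Otherwise, call a run *useful* if $F\subseteq W$. This happens exactly when $i_1,\dots,i_s\in E$, and so has probability at least $\eta^s$.

Condition on a run being useful. Its positions are then independent and uniform in $E$. Usefulness is determined by $W$, so the conditioning does not change the law $u$ of $i_s$ given $(U,W)$. Given $(U,W)$, the records are independent with law $u$. Hence each record is marginally uniform in $E$, and

$$\alpha\,\mathbb E\psi=\mathbf 1_F. \tag{2}$$

*Aborting is rare.* Split the positions into $c^2$ blocks of length $t$, and apply Proposition 3 to the intersections of the blocks. This gives $\mathrm H(W\mid U)\le(2/c)\log\ell$. By Markov's inequality, with probability at least $1-\eta$ the observed $W$ has conditional probability at least $\ell^{-\delta}$ given $U$.

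In that case an attempt, whose positions are drawn from the whole list, succeeds with probability at least $\alpha^t\ell^{-\delta}\ge\eta^t\ell^{-\delta}$. By Markov's inequality again, the run then aborts with probability at most $\eta$. The total probability of aborting is at most $2\eta$.

*Truncation loses little.* Put $R=\alpha m\,u(i_s)$. By (I1) and symmetry,

$$\mathbb E\log R=\mathrm I(U,W;i_s)=\mathrm I(W;i_s\mid U)\le\frac{\log\ell}t\le\frac1\gamma .$$

Since $R$ is a likelihood ratio, the negative part of $\log R$ has expectation at most $\max_{x\le1}x\log(1/x)<1$. Hence $\Pr[R>2^\lambda]\le\eta$. The probability that the first record is repeated at least $\Gamma$ times among the others is therefore at most

$$\mathbb E\min\left(1,\frac{m\,u(i_s)}\Gamma\right)\le\eta+\frac{2^\lambda}{\alpha\Gamma}\le2\eta .$$

This bounds $\mathbb E\|\psi-\min(\psi,\Gamma)\|_1$. Since $\|\psi\|_1=1$, we obtain $\mathbb E\|\psi-\varphi\|_1\le4\eta$. By (2), $\|\mathbf 1_F-\alpha\,\mathbb E\varphi\|_1\le4\eta$.

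*Averaging.* By Markov's inequality for the waiting time, there are at least $J$ useful runs except with probability $\eta$. In the exceptional case take $g_F=0$. Otherwise let $g_F$ be $\alpha$ times the average of the first $J$ useful functions. These are independent and bounded by $\Gamma$, so $\mathbb E\|g_F-\alpha\,\mathbb E\varphi\|_1\le\Gamma/\sqrt J\le\eta$. The three errors add up to $6\eta$. □

## 4 Online Learning with Pruned Spaces

We now turn the pruning results into learning algorithms. We give three mistake bounds, and then examine whether their computational cost can be improved. The basic algorithm is shown in Figure 1.

> **Initialization**
>
> 0. Draw a pruned space $G_1,\dots,G_N$ and set all weights $w_j\leftarrow1$.
>
> **Trials**
>
> 1. Receive $I$. Call $j$ *active* if $I$ is a model of $G_j$.
> 2. Predict 1 if the active weights sum to at least $N$, and 0 otherwise.
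> 3. Receive the label.
>    *Promotion:* after a false negative, double the active weights.
>    *Demotion:* after a false positive, halve the active weights.

**Fig. 1.** Pruned Relational Winnow

### 4.1 Mistake Bounds

**Theorem 1.** *Consider the pool model. Let $\kappa\ge1$, let $\varepsilon,\beta\in(0,1)$, and put $\rho=3rb/\varepsilon$. Run Pruned Relational Winnow with $\eta=\varepsilon/(3r)$ and $s=\lceil\log\ell/(\kappa\log\rho)\rceil$. It keeps*

$$N\le\ell^{1/\kappa}\,\rho^{O(\kappa)}\log(\ell/\beta)$$

*features, and uses $N\operatorname{poly}(m,n,b)$ time in all. With probability at least $1-\beta$, for every target with at most $r$ rules and every order, its number of mistakes is at most*

$$\varepsilon m+O(r\rho^\kappa\log\rho\,\log N).$$

*Proof.* We have $b/\eta=\rho$, $\ell^{1/s}\le\rho^\kappa$ and $\rho^s\le\rho\,\ell^{1/\kappa}$. By (1), $K=O(\rho^\kappa\log\rho)$ and $N$ is as stated.

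Assume the conclusion of Proposition 2. Call *relevant* the at most $rK$ features that it provides for the rules of the target. Each contains a target rule, so it is never active on a negative example and is never demoted. A weight is doubled only while it is below $N$, so each relevant feature is promoted at most $1+\log N$ times. All but $r\eta m$ positive examples activate a relevant feature. The number $p$ of promotions thus satisfies

$$p\le rK(1+\log N)+r\eta m .$$

As in [17], the total weight starts at $N$, grows by less than $N$ at a promotion, and falls by at least $N/2$ at a demotion. So there are at most $2+2p$ demotions, and at most $2+3p$ mistakes. □

When $\ell\ge\rho$, we may choose $\kappa=\sqrt{\log\ell/\log\rho}$. For fixed $\beta$, both $N$ and the second term of the mistake bound are then $2^{O(\sqrt{\log\ell\,\log\rho})}$. This is smaller than every fixed power of $\ell$ whenever $\rho=\ell^{o(1)}$.

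With independent examples, past data can replace the pool, and the term $\varepsilon m$ disappears.

**Theorem 2.** *Consider the independent model, and let $s\ge1$ be an integer. There is a learner whose hypotheses are relational theories and which, over $T\ge2$ trials, uses time $(rb)^s\operatorname{poly}(T,n,b,s)$ and makes*

$$O(rn\,\ell^{1/s}\log^2T)$$

*mistakes in expectation. In particular, if $rb\ge2$ and $\kappa\ge1$, time $\ell^{1/\kappa}\operatorname{poly}(T,n,r,b)$ suffices for $O(rn(rb)^\kappa\log^2T)$ mistakes.*

*Proof.* After $m=2,4,8,\dots$ trials, the learner builds a theory consistent with the $m$ examples seen, and uses it for the next $m$ trials. It proceeds in rounds. In each round, it draws $\lceil4(rb)^s\ln m\rceil$ random $s$-closures from the positive examples not yet covered, and adds the basis of one such example to these candidates. Among the candidates that have no model among the negative examples, it selects one that covers the most uncovered positives.

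Some element of the added basis contains a target rule, so every round makes progress, and there are at most $m$ rounds. In each round, some target rule covers a fraction $1/r$ of the uncovered positives. By Proposition 1, except with probability $m^{-2}$, the selected feature covers a fraction $(2\ell)^{-1/s}/r$ of them. Hence, except with probability $1/m$, the theory has at most $L=\lceil r(2\ell)^{1/s}\ln m\rceil+1$ rules.

There are at most $2^{(n+1)L}$ such theories. The probability that one of them is consistent with the sample and has error above $x$ is at most $2^{(n+1)L}e^{-xm}$. Integrating over $x$, the expected error of the selected theory is at most $((n+1)L+2)/m$. Summing over the $O(\log T)$ phases gives the mistake bound. For the last assertion, take $s=\lceil\log\ell/(\kappa\log rb)\rceil$. □

*Example 2.* Suppose that $\ell=2^{200}$ and $rb=4$. With $s=20$, the factor $2^{200}$ in the cost of listing the lattice is replaced by $2^{40}$. The factor $\ell^{1/s}$ in the mistake bound is $2^{10}$.

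We next drop all assumptions on the labels. For fixed $r$ and $\varepsilon$, multiplicative weights over all theories with closed rules make $\varepsilon m+O(\log\ell)$ more mistakes than the best theory. The next result obtains the same guarantee, with a larger constant, in any root of $\ell$.

**Theorem 3.** *Fix $r$, $b$ and $\varepsilon,\delta\in(0,1)$. In the pool model, let the labels and the order be arbitrary, but independent of the learner's coins. Let $\mathrm{OPT}$ be the least number of errors of a theory with at most $r$ rules. There is a learner that runs in time $\ell^\delta\operatorname{poly}(m,n)$ and makes, in expectation, at most*

$$\mathrm{OPT}+\varepsilon m+O(\log\ell)$$

*mistakes. The implied constants depend only on $r$, $b$, $\varepsilon$ and $\delta$.*

*Proof.* List $B(I_i)$ as $X_{i1},\dots,X_{ib}$, with repetitions if necessary, and put $x_i=\bigcup_v X_{iv}\times\{v\}$. These sets lie in a closure space of size at most $\ell^b$. A theory with at most $r$ rules is a disjunction of at most $rb$ tests of the form $F\times\{v\}\subseteq x_i$. By inclusion and exclusion, its classifier is a sum of at most $A=2^{rb}$ functions of the form $\pm\mathbf 1_{F'}$.

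Apply Proposition 4 with $\ell^b$ in place of $\ell$, with $\delta/(3b)$ in place of $\delta$, and with $\eta=\varepsilon/(12A)$. Let $\mathcal E$ consist of $0$ and the functions $\pm A\varphi$, where $\varphi$ ranges over the output. Then $|\mathcal E|=O(\ell^\delta)$. Some function $g$ in the convex hull of $\mathcal E$ is at expected $\|\cdot\|_1$-distance at most $\varepsilon/2$ from the classifier of the best theory. Writing $y_i$ for the labels, we get

$$\mathbb E\sum_i|g(i)-y_i|\le\mathrm{OPT}+\varepsilon m/2 .$$

Run exponential weights on $\mathcal E$. On position $i$, let $z_i$ be the weighted average of the values $f(i)$ for $f\in\mathcal E$. Predict 1 with probability $z_i$ clipped to $[0,1]$, and charge each $f$ the loss $\operatorname{sign}(z_i-y_i)f(i)$. The probability of a mistake is at most $|z_i-y_i|$. By convexity,

$$|z_i-y_i|-|g(i)-y_i|\le\operatorname{sign}(z_i-y_i)\,(z_i-g(i)).$$

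For losses in $[-A\Gamma,A\Gamma]$, the regret of exponential weights is at most $A\Gamma\sqrt{2m\ln|\mathcal E|}$ [6, Theorem 2.2]. This bounds the sum of the right-hand sides, and is at most $\varepsilon m/2+(A\Gamma)^2\ln|\mathcal E|/\varepsilon$. □

### 4.2 Computational Complexity

Unconditional lower bounds require a restricted model. We use statistical queries, with a variance-sensitive oracle in the style of [9]. The learner knows the pool, has unlimited computing power, and sees the labels only through queries. A query is a function $f(i,y)$ with values in $[0,1]$. If $p=\frac1m\sum_if(i,y_i)$, an oracle of *strength* $\sigma$ may return any value within $\max(1/\sigma,\sqrt{p/\sigma})$ of $p$. This models the precision obtained from about $\sigma$ random examples. The learner *succeeds* if, for every target and every such oracle, it labels three quarters of the pool correctly with probability at least $1/2$.

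The hard pools encode sparse parities, as in [4]. The additional point is to control their closure spaces. Consider strings of $w$ bits, whose positions are divided into $j$ groups. We encode a string $z$ as an interpretation in two ways, both with one variable and unary predicates.

- **(a)** There is one object, and one predicate for each of the $2w$ literals. The object satisfies the literals true in $z$.
- **(b)** There is one object for each $e\in\{0,1\}^j$ of odd weight, and one predicate for each position. The predicate of a position $v$ in group $g$ holds for $e$ exactly when $z_v=e_g$.

Consider the parity of $j$ bits, one from each group. Under (a) it is a theory with $2^{j-1}$ rules, and $b=1$. Under (b) it is a single rule, and $b\le2^{j-1}$.

**Proposition 5.** *Let $P$ encode $M$ independent uniform strings, by (a) or by (b). Put $\mu=\log M$ and $\nu=\log(2w)$, and assume that $\mu\ge\nu+j$. Then*

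$$\mathbb E|C(P)|\le1+(2w+1)\,2^{\nu(\mu+j)} .$$

*Proof.* Every member of $C(P)$ other than $\mathbf A$ is the closure of an inclusion-minimal set $Y$ of atoms, and some object satisfies $Y$. In particular, the atoms of $Y$ concern distinct positions. By minimality, each $y\in Y$ has a *witness*: a string with an object that satisfies $Y\setminus\{y\}$ but not $y$.

Fix $Y$ of size $c$. A uniform string witnesses a given $y$ with probability at most $2^{j-c}$. Under (a), different atoms need different witnesses. Under (b), suppose that the group of $y$ contains at least three atoms of $Y$. On the positions of $Y$, a witness for $y$ is constant within each group, except that it deviates at $y$. So the witness determines $y$. In both cases, at least $c-2j$ atoms need distinct witnesses.

There are at most $2^{\nu c}$ sets of size $c$. For $c\le\mu+j$, this is at most $2^{\nu(\mu+j)}$. For $c>\mu+j$, we have $c-2j\ge\nu$, and the expected number of minimal sets of size $c$ is at most

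$$2^{\nu c}\,(M2^{j-c})^{c-2j}\le2^{\nu c-\nu(c-\mu-j)}=2^{\nu(\mu+j)} .$$

Summing over $c$ gives the result. □

We also use the restricted isometry theorem for bounded orthonormal systems [10, Theorem 12.31], in the following form. Let $\chi_1,\dots,\chi_Q$ be distinct parities with values $\pm1$. Draw $M\ge C_0\,t\ln^4Q$ uniform strings, where $C_0$ is an absolute constant, and let $\langle\cdot,\cdot\rangle$ be the inner product averaged over these strings. With probability $1-o(1)$ as $Q\to\infty$, every set $S$ of at most $t$ indices and every vector $f$ satisfy

$$\sum_{a\in S}\langle f,\chi_a\rangle^2\le\tfrac32\langle f,f\rangle. \tag{3}$$

**Theorem 4.** *Fix an integer $\kappa\ge3$, let the oracle have strength $\sigma=(rb)^\kappa$, and let $rb\to\infty$.*

1. *On every pool, some learner succeeds with $\ell^{(1+o(1))/(\kappa-1)}(rb)^{O(\kappa)}$ queries.*
2. *For $(r,b)=(2^{j-1},1)$, and also for $(r,b)=(1,2^{j-1})$, there are pools with $n=2^{O(j)}$ atoms and $|C(P)|\le\ell=2^{(\kappa+1+o(1))j^2}$ on which every successful learner needs $\ell^{(1-o(1))/(\kappa+1)}$ queries.*

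*Proof.* For the first part, draw a pruned space with $\beta=1/2$, $\eta=1/(12r)$ and

$$s=\left\lceil\frac{\log2\ell}{\log\big(\sigma/(432\,r(1+\ln12r))\big)}\right\rceil .$$

Then $432\,rK\le\sigma$. The denominator is at least $(\kappa-1-o(1))\log(rb)$, so (1) gives the stated bound on $N$.

For each member $G$, query the fraction of the pool formed by the negative models of $G$. Accept $G$ if the answer is at most $1/\sigma$. Every member containing a target rule is accepted, and for every accepted member the true fraction is at most $3/\sigma$. Now select accepted members one at a time, as long as one of them covers a new fraction $1/(12rK)$ of the pool. At most $12rK$ are selected, so the fraction of false positives is at most $36rK/\sigma\le1/12$. If the conclusion of Proposition 2 holds, the fraction of false negatives is at most $r\eta+rK/(12rK)=1/6$. The learner therefore succeeds.

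For the second part, take $j$ groups of $2^{j-1}$ bits. There are $Q=2^{j(j-1)}$ parities with one bit in each group. Draw $M=\lceil3C_0\sigma\ln^4Q\rceil$ strings. Then $\mu=(\kappa+o(1))j$ and $\nu=(1+o(1))j$. By Proposition 5 and Markov's inequality, some outcome satisfies both (3) with $t=3\sigma$ and the stated bound on $|C(P)|$. Fix that pool.

Write a query as $f(i,y)=f_0(i)+(-1)^yf_1(i)$, and let $p_0$ be the mean of $f_0$. Since $|f_1|\le f_0\le1$, we have $\langle f_1,f_1\rangle\le p_0$. For the target $\chi_a$, the true value is $p_a=p_0+\langle f_1,\chi_a\rangle$. The oracle answers $p_0$ whenever this is allowed.

Suppose that it is not allowed, and put $\Delta=|p_a-p_0|$. Then $\Delta>1/\sigma$ and $\Delta^2>p_a/\sigma$, so

$$\langle f_1,f_1\rangle\le p_0\le p_a+\Delta<2\sigma\Delta^2=2\sigma\langle f_1,\chi_a\rangle^2 .$$

By (3), this happens for fewer than $3\sigma$ targets. Also by (3), a fixed labeling agrees on three quarters of the pool with at most six targets.

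Fix the learner's coins, and follow the run in which each of its $q$ queries is answered by the corresponding $p_0$. The actual run differs from this one for at most $3\sigma q$ targets. So the learner is right on at most $3\sigma q+6$ targets. Averaging over the coins, success requires $3\sigma q+6\ge Q/2$. Hence $q\ge2^{(1-o(1))j^2}=\ell^{(1-o(1))/(\kappa+1)}$. □

The second encoding shows that the dependence on $b$ is needed even for a single rule. Outside the query model, Proposition 5 yields a reduction from the junta problem.

**Proposition 6.** *Fix an integer $\kappa\ge1$ and $\gamma>0$. Suppose that, for $b=1$ and every distribution, some algorithm predicts the label of a fresh example with error at most $1/4$, from $(nr)^\kappa$ independent examples and in time $\ell^\gamma(nr)^{O(1)}$. Then every function of $j$ out of $w=2^j$ bits can be predicted under the uniform distribution with error at most $0.27$, in time $w^{O(\gamma\kappa j)+O(1)}$.*

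*Proof.* Use encoding (a), with $n=2w$ and $r=2^j$. Put $m=(nr)^\kappa$, and consider a pool of $M=100m^2$ uniform strings. By Proposition 5, with probability at least $0.99$ its closure space has size at most a fixed $\ell=2^{O(\kappa j^2)}$. Run the algorithm with this bound, and with the corresponding time limit, on the uniform distribution over the pool. It errs with probability at most $0.26$.

The $m$ training examples and the test example come from distinct positions with probability at least $0.99$. Their joint law is thus within $0.01$, in total variation, of the law of independent uniform strings. □

The best known algorithms for juntas take time $w^{\Theta(j)}$ [19]. If $\gamma\kappa$ could be made arbitrarily small, they would all be improved.

## 5 Conclusions

The size of the closure lattice measures the cost of simulating Winnow by the method of [16]. For independent examples, or for a known pool, it greatly overstates the cost of learning. Any fixed root of the lattice can be reached at a polynomial price in mistakes, and for statistical query learners this rate of exchange is essentially the best possible. With a bounded number of rules and bounded bases, arbitrary noise on a pool can also be tolerated within any root.

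**Related Work.** The setting and the pruning question are due to Koriche [16]. Chawla, Li and Scott [7] estimate Winnow's sums by Markov chains. Our algorithms do not estimate those sums, so the hardness result of [14] does not apply to them.

Generalizing a few randomly chosen positive examples is a classical heuristic, used in Golem [18]. Intersections or unions of random members of a set family were analyzed by Alon and Frankl [2], and a related lemma underlies a recent protocol for disjointness [12]. Guessing examples in order to discard variables also appears in [8]. The bounds in these analyses are stated in terms of the size of the ground set. Proposition 1 combines the same sampling idea with the counting argument of [5], which makes the size of the lattice the only parameter.

The closest trade-offs between time and mistakes come from polynomials of low degree and low weight, such as those of Kanade and Thaler [13]. For rules of width $v$ and a sufficiently large degree $D$, they have weight $2^{\tilde O(v\log r/D)}$ and use $n^{O(D)}$ features. Every closed feature is the closure of at most $\log\ell$ atoms, so these results apply to small lattices, and they allow any order of examples without a pool. However, making $n^D$ at most $\ell^{1/\kappa}$ leaves an extra factor $\log n$ in the exponent of the weight. For polynomially many rules, the resulting mistake bound is then quasi-polynomial, where ours is polynomial.

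When $\log\ell$ is close to $n$, our balanced bound matches the $2^{\tilde O(\sqrt n)}$ time of proper DNF learning [1], and the improper algorithms of [8, 15] are faster. Theorem 4 shows that, for statistical queries, such a gain cannot be obtained from the size of the lattice alone.

The entropy of unions of independent sets is central to Gilmer's work on union-closed families [11], where it is bounded from below. Proposition 3 is an upper bound on a conditional entropy. Its proof uses conditionally independent copies, a device familiar from Zhang and Yeung [20]. The query lower bound follows the method of [4, 9].

**Perspectives.** The main question left open is whether time $\ell^{1/\kappa}$ and polynomially many mistakes can be achieved under an adversarial order with no pool. The obstacle is that a closure of past examples need not cover future ones. A second question is to make the constants of Theorem 3, which grow very quickly, polynomial in $1/\varepsilon$. Finally, Proposition 3 bounds the conditional entropy by $O(q^{-1/2})\log\ell$, and we do not know the optimal rate in $q$.

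## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74(1), 2008.

[2] N. Alon and P. Frankl. The maximum number of disjoint pairs in a family of subsets. *Graphs and Combinatorics*, 1, 1985.

[3] S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 29, 1997.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*, 1994.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] D. Chawla, L. Li, and S. Scott. Efficiently approximating weighted sums with exponentially many terms. In *Proceedings of COLT*, 2001.

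[8] I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[9] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

[12] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.

[13] V. Kanade and J. Thaler. Distribution-independent reliable learning. In *Proceedings of COLT*, 2014.

[14] R. Khardon, D. Roth, and R. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24, 2005.

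[15] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2), 2004.

[16] F. Koriche. Online closure-based learning of relational theories. In *Proceedings of the International Conference on Inductive Logic Programming*, 2005.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[18] S. Muggleton and C. Feng. Efficient induction of logic programs. In *Proceedings of ALT*, 1990.

[19] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

[20] Z. Zhang and R. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4), 1998.
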